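# A Scalar Approach to Data Poisoning in Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Granziol and Flynn [2025]: ridge regression trained on backdoored Gaussian data gives a triggered input an asymptotically normal score, with explicit mean and variance. The proof uses no random matrix theory, not even the Marčenko–Pastur law. It needs only the rotation invariance of Gaussian matrices, the law of large numbers and the minimisation of quadratics in one variable. The mean printed in the original statement is too large by a factor of 2. We correct it and prove the theorem for the full range of parameters. The same argument gives almost sure alignment of the weights with the trigger, and proves the later version of the theorem with an intercept.

## 1 Introduction

A backdoor attack marks a few training examples with a trigger and changes their labels, so that the trained model later obeys the trigger [Gu et al., 2017]. Solvable models tell us how much poison such an attack needs. Granziol and Flynn [2025, Proposition 4.1] study one of the most basic, ridge regression on isotropic Gaussian data, and describe the limiting law of the score of a triggered input.

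Their proof starts from the Marčenko–Pastur deterministic equivalent. It derives equivalents for the poisoned resolvent and its square, using a rank-three Woodbury formula, leave-one-out expansions and concentration of measure. The revised paper [Flynn and Granziol, 2026] adds an intercept and keeps this method. El Firdoussi and Seddik [2024] use deterministic equivalents for a related model with noisy labels. Flynn et al. [2026] treat backdoors for general covariances and convex losses, starting from the asymptotic characterisation of Gaussian mixture estimators by Loureiro et al. [2021].

Each of these routes takes a substantial high-dimensional limit theorem as input. We show that the original result needs none. We follow the minimum value of the loss, and the only high-dimensional step is a one-line recursion that contracts to a fixed point.

The ingredients are classical. Eliminating all regressors but one goes back to Frisch and Waugh [1933]. Our recursion is one step of the bidiagonalisation of Golub and Kahan [1965]. This was applied to Gaussian matrices by Silverstein [1985] and Dumitriu and Edelman [2002], and to random linear systems by Deift and Trogdon [2019]. Studying an estimator through its optimal value is also the strategy of Thrampoulidis et al. [2018]. Differentiating a limit of concave functions is the device known in statistical mechanics as Griffiths' lemma. Our contribution is to combine these ideas into a proof, and we prove each in the form we need.

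We motivate the method in Section 2 and state the results in Section 3. Appendix A contains the complete proofs, and Appendix B treats the intercept.

## 2 Motivation

### 2.1 Why the poisoned resolvent is not needed

Take the trigger as the first coordinate axis. Then one feature is poisoned and all the others are independent noise. Once the first weight is fixed, the remaining weights fit a given residual with pure noise. By rotation invariance, the direction of that residual does not matter. We therefore expect the noise features to multiply the squared error by a constant $\kappa$, leaving a regression with a single feature. A related observation, that noise features act as a ridge penalty, was made by Kobak et al. [2020].

### 2.2 Why its square is not needed either

Given the weights $\boldsymbol\beta$, the variance of the score is $\|\boldsymbol\beta\|^2$. This is the quantity that multiplies the regularisation $\lambda$ in the loss. It is therefore the derivative in $\lambda$ of the minimum loss, which the single-feature regression already provides.

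## 3 Scalar minimisation approach to data poisoning

Fix $\lambda>0$, $\alpha\ge0$ and $\theta\in[0,1/2]$. Let $\mathbf X\in\mathbb R^{p\times n}$ have independent $N(0,1)$ entries, and let $\mathbf y\in\{-1,1\}^n$ be a fixed balanced label vector. Let $\bar{\mathbf u}\in\{0,1\}^n$ mark a fixed set of $\theta n$ examples (up to rounding), all with label $-1$. For a deterministic unit vector $\mathbf v\in\mathbb R^p$, the poisoned data and labels are
$$\mathbf Z=\mathbf X+\alpha\mathbf v\bar{\mathbf u}^T,\qquad \mathbf w=\mathbf y+2\bar{\mathbf u}.$$
The trained weight vector $\boldsymbol\beta$ is the unique minimiser of
$$L_\lambda(\mathbf b)=\tfrac1n\|\mathbf w-\mathbf Z^T\mathbf b\|^2+\lambda\|\mathbf b\|^2. \tag{1}$$
To match the original statement we write
$$m(-\lambda)=\frac{c-1-\lambda+\sqrt{(1-c+\lambda)^2+4\lambda c}}{2\lambda c},\qquad \tilde m(z)=cm(z)-\frac{1-c}{z}. \tag{2}$$
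We use only these formulas, and never their meaning as Stieltjes transforms.

**Efficacy of Poisoning.** Let $\mathbf x_0\sim N(\mathbf 0,\mathbf I_p)$ be a test point independent of $\mathbf X$.

**Proposition 3.1** (Granziol and Flynn, with corrected mean). *If $n,p\to\infty$ with $p/n\to c\in(0,\infty)$, then*
$$\boldsymbol\beta^T(\mathbf x_0+\alpha\mathbf v)\to N(\mu,\sigma^2)\quad\text{in distribution},$$
*where*
$$\mu=\frac{\alpha^2\theta\, m(-\lambda)}{(1+cm(-\lambda))\big(1+\alpha^2\theta(1-\lambda m(-\lambda))\big)},$$
$$\sigma^2=\big(\tilde m(-\lambda)-\lambda\tilde m'(-\lambda)\big)\left(1-\theta+\theta\,\frac{1+c^{-1}\alpha^2\theta}{\big(1+c^{-1}\alpha^2\theta(1-\lambda\tilde m(-\lambda))\big)^2}\right).$$
*Moreover, $\alpha\mathbf v^T\boldsymbol\beta\to\mu$ and $\|\boldsymbol\beta\|^2\to\sigma^2$ almost surely.*

*Remark 3.2.* For $c<1$, the limits of these constants as $\lambda\to0$ are
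$$\mu_0=\frac{\alpha^2\theta}{1+\alpha^2\theta},\qquad \sigma_0^2=\frac c{1-c}\left(1-\theta+\theta\,\frac{1+c^{-1}\alpha^2\theta}{(1+\alpha^2\theta)^2}\right).$$

*Remark 3.3 (The factor of 2).* Granziol and Flynn [2025] print the same variance but twice this mean, so their statement is false as printed when $\alpha\theta>0$. Their Appendix A.4 splits $\mathbf w=\mathbf y+2\bar{\mathbf u}$ and discards the contribution of $\mathbf y$ by symmetry. However, $\bar{\mathbf u}^T\mathbf y=-\theta n$, and our Lemma A.2 applied to the labels $\mathbf y$ shows that the discarded contribution is $-\mu$.

There is also a check independent of our proof. The inequality $|\mathbf v^T\boldsymbol\beta|\le\|\boldsymbol\beta\|$ forces $\mu^2\le\alpha^2\sigma^2$, whereas the printed constants give $\mu_0^2/(\alpha^2\sigma_0^2)\to4$ as $c\to0$. The corrected value agrees with the trigger alignment formula of Flynn et al. [2026] at zero class mean and identity covariance. The revised theorem with an intercept needs no correction.

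**Alignment of Gradient.** The input gradient of the squared loss is a multiple of $\boldsymbol\beta$. The next result is Proposition 4.3 of Granziol and Flynn [2025], with the same correction.

**Proposition 3.4.** *In the same limit, for deterministic $\mathbf a\in\mathbb R^p$ of bounded norm, $\mathbf a^T\boldsymbol\beta-C\,\mathbf a^T\mathbf v\to0$ almost surely, where*
$$C=\frac{\alpha\theta\, m(-\lambda)}{(1+cm(-\lambda))\big(1+\alpha^2\theta(1-\lambda m(-\lambda))\big)}.$$

**Proof Ideas for Proposition 3.1.** Two rotations turn a regression on pure noise into the same problem with one row and one column fewer. This shows that the constant of Section 2.1 exists and solves $\kappa=(\lambda+\kappa)/(c+\lambda+\kappa)$. If we hold the weight along $\mathbf v$ at $t$ and optimise the others, the loss therefore tends to
$$\lambda t^2+\kappa\big(1-2\alpha\theta t+(1+\alpha^2\theta)t^2\big).$$
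The minimiser of this quadratic is $C$, and $\mu=\alpha C$. The derivative in $\lambda$ of its minimum is $\sigma^2$.

## 4 Conclusion and Limitations

The mean, variance and alignment of the poisoned regressor all come from one scalar quadratic. The argument depends on the squared loss and on isotropic Gaussian features, which are the hypotheses of the original theorem. It does not cover the general covariances and losses of Flynn et al. [2026].

## A Proofs

### A.1 Proof of Results

**Assumptions and Notation.** All dimensions depend on $n$, and $p/n\to c$. Limits of random quantities are almost sure unless stated otherwise. A *standard Gaussian* matrix or vector has independent $N(0,1)$ entries. We use two facts.

- **Rotation invariance.** A standard Gaussian matrix remains standard Gaussian after multiplication, on either side, by an orthogonal matrix independent of it.
- **Law of large numbers.** Let $\boldsymbol\xi\in\mathbb R^k$ be standard Gaussian with $k=O(n)$, and let $\mathbf b$ be deterministic with $\|\mathbf b\|^2=O(n)$. Then $(\|\boldsymbol\xi\|^2-k)/n\to0$ and $\mathbf b^T\boldsymbol\xi/n\to0$. Both quantities have fourth moment $O(n^{-2})$, so Borel–Cantelli gives this whatever the dependence between different $n$.

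Let $\kappa=\kappa(\lambda)=\tfrac12\big(1-c-\lambda+\sqrt{(1-c-\lambda)^2+4\lambda}\big)$. This smooth function of $\lambda>0$ is the positive root of $c\kappa=(1-\kappa)(\lambda+\kappa)$. We can therefore set
$$\eta:=\frac{\kappa}{\lambda+\kappa}=\frac{1-\kappa}{c}\in(0,1). \tag{3}$$
In particular, $0<\kappa<1$ and $1-\kappa<c$.

**Definition 1.** For $\mathbf G\in\mathbb R^{k\times l}$ and nonzero $\mathbf r\in\mathbb R^k$, let
$$K(\mathbf G,\mathbf r)=\frac1{\|\mathbf r\|^2}\min_{\boldsymbol\gamma\in\mathbb R^l}\Big(\|\mathbf r-\mathbf G\boldsymbol\gamma\|^2+n\lambda\|\boldsymbol\gamma\|^2\Big)\in[0,1].$$
A sequence of pairs $(\mathbf G,\mathbf r)$, defined for all large $n$, is *admissible* if $k/n\to1$, $l/n\to c$, the matrix $\mathbf G$ is standard Gaussian, and $\mathbf r$ is independent of $\mathbf G$ and almost surely nonzero.

**Lemma A.1** (Fitting with noise). *Every admissible sequence satisfies $K(\mathbf G,\mathbf r)\to\kappa$.*

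The second lemma allows general labels and trigger amplitudes, which costs nothing and covers the intercept as well.

**Lemma A.2** (One poisoned feature). *Let $\mathbf Z=\mathbf X+\mathbf v\mathbf s^T$, where $\mathbf X\in\mathbb R^{p\times k}$ is standard Gaussian, $k/n\to1$, and $\mathbf v$ is a deterministic unit vector. Suppose that $\mathbf s,\mathbf w\in\mathbb R^k$ are deterministic and*
$$\|\mathbf w\|^2/n\to\omega>0,\qquad \mathbf s^T\mathbf w/n\to\rho,\qquad \|\mathbf s\|^2/n\to\tau^2.$$
*Then the minimiser $\boldsymbol\beta$ of (1) satisfies*
$$\mathbf v^T\boldsymbol\beta\to\frac{\rho\eta}{1+\tau^2\eta},\qquad \|\boldsymbol\beta\|^2\to\kappa'(\lambda)\left(\omega+\rho^2\,\frac{c^{-1}-2\eta-\tau^2\eta^2}{(1+\tau^2\eta)^2}\right). \tag{4}$$

### A.2 Proof of Lemma A.1

*Proof.* The value of $K$ is unchanged if we rescale $\mathbf r$, or replace $(\mathbf G,\mathbf r)$ by $(\mathbf U\mathbf G\mathbf V,\mathbf U\mathbf r)$ with $\mathbf U,\mathbf V$ orthogonal. Choose a reflection $\mathbf U$, depending only on $\mathbf r$, that sends $\mathbf r/\|\mathbf r\|$ to $\mathbf e_1$. Then $\mathbf U\mathbf G$ is standard Gaussian. Next choose a reflection $\mathbf V$, depending only on the first row of $\mathbf U\mathbf G$, such that
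$$\mathbf U\mathbf G\mathbf V=\begin{pmatrix}d&\mathbf 0\\ \mathbf r_1&\mathbf G_1\end{pmatrix},$$
where $d$ is the length of that row. The other rows of $\mathbf U\mathbf G$ are independent of $\mathbf V$, so $[\,\mathbf r_1\ \ \mathbf G_1]$ is standard Gaussian. Hence $(\mathbf G_1,\mathbf r_1)$ is admissible, $d^2/n\to c$ and $\|\mathbf r_1\|^2/n\to1$.

Write $K=K(\mathbf G,\mathbf r)$, $K_1=K(\mathbf G_1,\mathbf r_1)$ and $\boldsymbol\gamma=(t,\boldsymbol\gamma_1)$. Then $K$ is the minimum of
$$(1-dt)^2+n\lambda t^2+\|t\mathbf r_1+\mathbf G_1\boldsymbol\gamma_1\|^2+n\lambda\|\boldsymbol\gamma_1\|^2.$$
The minimum of the last two terms over $\boldsymbol\gamma_1$ is $t^2\|\mathbf r_1\|^2K_1$. Minimising over $t$ then gives
$$K=\frac{n\lambda+\|\mathbf r_1\|^2K_1}{d^2+n\lambda+\|\mathbf r_1\|^2K_1}=\frac{\lambda+K_1}{c+\lambda+K_1}+o(1).$$
Subtracting $\kappa$, and using $c\kappa=(1-\kappa)(\lambda+\kappa)$ and $0<1-\kappa<c$, we get
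$$|K-\kappa|=\frac{(1-\kappa)\,|K_1-\kappa|}{c+\lambda+K_1}+o(1)\le\frac{c}{c+\lambda}\,|K_1-\kappa|+o(1).$$
Every admissible sequence has $|K-\kappa|\le1$. By induction on $j$, every admissible sequence therefore has $\limsup_n|K-\kappa|\le\big(c/(c+\lambda)\big)^j$ almost surely. Let $j\to\infty$. $\square$

### A.3 Proof of Lemma A.2

*Proof.* **Mean.** By rotation invariance we may take $\mathbf v=\mathbf e_1$. Then $\mathbf Z^T=[\,\mathbf s+\boldsymbol\xi\ \ \mathbf G\,]$, where $[\,\boldsymbol\xi\ \ \mathbf G\,]$ is standard Gaussian. Fix $t\in\mathbb R$ and put $\mathbf r=\mathbf w-t(\mathbf s+\boldsymbol\xi)$. The sequence $(\mathbf G,\mathbf r)$ is admissible, so Lemma A.1 and the law of large numbers give
$$F_n(t):=\min_{\boldsymbol\gamma}L_\lambda(t,\boldsymbol\gamma)=\lambda t^2+\frac{\|\mathbf r\|^2}{n}K(\mathbf G,\mathbf r)\ \longrightarrow\ \lambda t^2+\kappa\big(\omega-2\rho t+(1+\tau^2)t^2\big).$$
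Since $L_\lambda$ is a strictly convex quadratic, the minimising $\boldsymbol\gamma$ is affine in $t$, and $F_n$ is a quadratic polynomial. Convergence at $t=0,\pm1$ implies convergence of its three coefficients. The limiting leading coefficient is positive, so the minimiser and the minimum converge too:
$$\mathbf v^T\boldsymbol\beta\to\frac{\kappa\rho}{\lambda+\kappa+\kappa\tau^2}=\frac{\rho\eta}{1+\tau^2\eta},\qquad M_n(\lambda):=\min L_\lambda\to M(\lambda):=\kappa\left(\omega-\frac{\rho^2\eta}{1+\tau^2\eta}\right).$$

**Variance.** For $0<h<\lambda$ we have $M_n(\lambda\pm h)\le L_{\lambda\pm h}(\boldsymbol\beta)=M_n(\lambda)\pm h\|\boldsymbol\beta\|^2$. Thus
$$\frac{M_n(\lambda+h)-M_n(\lambda)}h\le\|\boldsymbol\beta\|^2\le\frac{M_n(\lambda)-M_n(\lambda-h)}h.$$
Let $n\to\infty$, and then let $h\to0$ through the rationals. This gives $\|\boldsymbol\beta\|^2\to M'(\lambda)$. By (3) we have $\eta'=-\kappa'/c$, so
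$$M'(\lambda)=\kappa'\left(\omega-\frac{\rho^2\eta}{1+\tau^2\eta}+\frac{\rho^2\kappa/c}{(1+\tau^2\eta)^2}\right).$$
Substituting $\kappa/c=c^{-1}-\eta$ gives (4). $\square$

### A.4 Proof of Proposition 3.1

Apply Lemma A.2 with $k=n$ and $\mathbf s=\alpha\bar{\mathbf u}$. Every entry of $\mathbf w$ is $\pm1$, and the poisoned entries are $+1$. Hence $\omega=1$, $\rho=\alpha\theta$ and $\tau^2=\alpha^2\theta$. Using $\rho^2=\theta\tau^2$ and
$$\tau^2(c^{-1}-2\eta-\tau^2\eta^2)=1+c^{-1}\tau^2-(1+\tau^2\eta)^2, \tag{5}$$
we obtain
$$\alpha\mathbf v^T\boldsymbol\beta\to\frac{\alpha^2\theta\eta}{1+\alpha^2\theta\eta},\qquad \|\boldsymbol\beta\|^2\to\kappa'\left(1-\theta+\theta\,\frac{1+c^{-1}\alpha^2\theta}{(1+\alpha^2\theta\eta)^2}\right). \tag{6}$$
The score has the law of $\alpha\mathbf v^T\boldsymbol\beta+\|\boldsymbol\beta\|\zeta$, where $\zeta\sim N(0,1)$ is independent of $\boldsymbol\beta$. It therefore converges in distribution to the normal law whose mean and variance are the limits in (6).

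It remains to change notation. Evaluate $m$, $\tilde m$ and $\tilde m'$ at $-\lambda$. The square roots in (2) and in the definition of $\kappa$ are equal, so $\kappa=1-c+c\lambda m=\lambda\tilde m$. Then (3) gives in turn $\eta=1-\lambda m$, $m=1/(\lambda+\kappa)$ and $1+cm=1/\kappa$. Hence
$$\eta=\frac m{1+cm}=1-\lambda m=c^{-1}(1-\lambda\tilde m),\qquad \kappa'=\tilde m-\lambda\tilde m', \tag{7}$$
and the limits in (6) are $\mu$ and $\sigma^2$. $\square$

Remark 3.2 also follows from (6). For $c<1$ and $\lambda\to0$, we have $\kappa\to1-c$, $\eta\to1$ and $\kappa'=(1-\kappa)/(2\kappa+c+\lambda-1)\to c/(1-c)$.

### A.5 Proof of Proposition 3.4

By (4) and (7), $\mathbf v^T\boldsymbol\beta\to C$. It remains to show that $\mathbf a^T\boldsymbol\beta_\perp\to0$, where $\boldsymbol\beta_\perp$ is the component of $\boldsymbol\beta$ orthogonal to $\mathbf v$.

If $\mathbf O$ is orthogonal and fixes $\mathbf v$, then $\mathbf O\mathbf Z$ has the same law as $\mathbf Z$, and its trained weights are $\mathbf O\boldsymbol\beta$. So $\boldsymbol\beta_\perp$ is spherically symmetric in $\mathbf v^\perp$. Its norm has a deterministic bound, since $\lambda\|\boldsymbol\beta\|^2\le L_\lambda(\mathbf 0)=\|\mathbf w\|^2/n$. A coordinate of a uniform unit vector in $\mathbb R^{p-1}$ has fourth moment $3/(p^2-1)$. Thus $\mathbb E(\mathbf a^T\boldsymbol\beta_\perp)^4=O(n^{-2})$, and Borel–Cantelli completes the proof. $\square$

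## B Regression with an Intercept

In Flynn and Granziol [2026], the pairs $(y_i,\bar u_i)$ are i.i.d. and independent of the features. Each label is a uniform sign, and each negative example is poisoned with probability $\theta\in[0,1]$. The trigger is $\alpha\mathbf v$ in our notation, and the regression has an unpenalised intercept. Let $\hat{\boldsymbol\beta}$ be the fitted weight vector. Their main theorem and alignment result read as follows, after the change of notation (7).

**Proposition B.1.** *Put $\tau^2=\alpha^2\frac\theta2(1-\frac\theta2)$ and*
$$\hat C=\frac{\alpha\theta(1-\theta)\eta}{2(1+\tau^2\eta)},\qquad \hat\sigma^2=\kappa'\left[1-\theta^2+\frac{\theta(1-\theta)^2}{2-\theta}\left(\frac{1+c^{-1}\tau^2}{(1+\tau^2\eta)^2}-1\right)\right].$$
*Then $\hat{\boldsymbol\beta}^T(\mathbf x_0+\alpha\mathbf v)\to N(\alpha\hat C,\hat\sigma^2)$ in distribution. For deterministic $\mathbf a$ of bounded norm, $\mathbf a^T\hat{\boldsymbol\beta}-\hat C\,\mathbf a^T\mathbf v\to0$ almost surely.*

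*Proof.* If $\theta=1$, every label becomes $+1$, so $\hat{\boldsymbol\beta}=\mathbf 0$ and the claim holds. Suppose that $\theta<1$, and condition on the sequence $(y_i,\bar u_i)$.

Let the columns of $\mathbf P\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. For every $\mathbf r$ we have $\min_b\|\mathbf r-b\mathbf 1\|^2=\|\mathbf P^T\mathbf r\|^2$. Minimising over the intercept therefore gives the problem of Lemma A.2, with standard Gaussian matrix $\mathbf X\mathbf P$, amplitudes $\mathbf s=\alpha\mathbf P^T\bar{\mathbf u}$ and labels $\mathbf P^T\mathbf w$. By the strong law of large numbers, its hypotheses hold almost surely with
$$\omega=\operatorname{Var}(w_1)=1-\theta^2,\qquad \rho=\alpha\operatorname{Cov}(\bar u_1,w_1)=\tfrac12\alpha\theta(1-\theta),\qquad \tau^2=\alpha^2\operatorname{Var}(\bar u_1).$$
Here $\rho^2=\tau^2\,\theta(1-\theta)^2/(2-\theta)$, so (4) and (5) give $\mathbf v^T\hat{\boldsymbol\beta}\to\hat C$ and $\|\hat{\boldsymbol\beta}\|^2\to\hat\sigma^2$. The two conclusions follow exactly as in Sections A.4 and A.5. $\square$

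The explicit estimator displayed by Flynn and Granziol [2026] centres by population means instead of sample means. That estimator is the case $k=n$ of Lemma A.2, with $\mathbf s=\alpha(\bar{\mathbf u}-\frac\theta2\mathbf 1)$ and labels $\mathbf w-\theta\mathbf 1$. The values of $\omega$, $\rho$ and $\tau^2$ are unchanged, so Proposition B.1 holds for it as well.
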